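# Exact Instance-Optimality for Private KL Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differentially private estimation of a distribution over $d$ symbols from $n$ samples under KL loss. Ye, Feldman and Talwar gave an estimator whose error on each distribution is within a constant factor of the minimax error over an additive neighborhood of that distribution. They asked whether exact instance-optimality is possible. We show that it is, as $d\to\infty$, whenever $n\min\{\varepsilon,1\}^2\to\infty$ and $\varepsilon\ge(\ln d)/d$. Suppose the neighborhood lets each count move by $\omega$ standard deviations. Then the optimal competitive ratio is $1/\rho(\omega)+o(1)$, where $\rho(\omega)$ is the minimax risk for a normal mean in $[-\omega,\omega]$. This is about $2.22$ at the earlier choice $\omega=1$, and $1+o(1)$ if $\omega$ grows at any rate. We also find the sharp threshold for the additive radius, under pure, approximate and no privacy. For $\varepsilon\le1$ it is $\ln\min\{d,\varepsilon/\delta\}/(n\varepsilon)$, in place of the earlier radius $24\ln d/(n\varepsilon)$. Just below this threshold every estimator has an unbounded ratio.

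## 1 Introduction

KL divergence is the excess log loss of a predictor, so a constant factor in KL error is a constant factor in wasted bits. We ask how much a private estimator must lose, constants included, because it does not know approximately where the true distribution lies.

**Definition (Differential Privacy [DMNS06]).** Two histograms $x,x'\in\mathbb N^d$ are neighbors if $\|x-x'\|_1=1$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighbors and all events $E$. The value $\varepsilon=\infty$ means that there is no constraint.

**Problem Setting.** We use the model of Ye, Feldman and Talwar [YFT25]. For $p$ in the simplex $\Delta(d)$, the counts $x_i\sim\mathrm{Poi}(np_i)$ are independent. The error of an estimator is $\mathrm{risk}(p,\mathcal A)=\mathbb E\,\mathrm{KL}(p,\mathcal A(x))$.

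**Instance-optimality.** Following [FMST24, YFT25], we compare with an estimator that is told a neighborhood $N(p)$ of the truth:
$$\mathrm{lower}(p,N)=\inf_{\mathcal A'\ (\varepsilon,\delta)\text{-DP}}\ \sup_{q\in N(p)}\mathrm{risk}(q,\mathcal A').$$
The *competitive ratio* of $\mathcal A$ is $\sup_p \mathrm{risk}(p,\mathcal A)/\mathrm{lower}(p,N)$.

**Constant-Factor Results (and Their Limitations).** The main theorem of [YFT25] gives ratio $O(1)$ for perturbations of size $24\ln d/(n\varepsilon)$ and $\sqrt{p_i/n}$. To our knowledge it is the strongest earlier result for this problem. It leaves the optimal ratio open. The accompanying impossibility result fixes the radius only up to a constant, and only for $\delta$ polynomially small in $d$.

**Our Main Contributions: Exact Instance-Optimal Results.**

- We give a linear-time private estimator with ratio $1/\rho(\omega)+o(1)$ when the statistical perturbations have size $\omega\sqrt{p_i/n}$ (Theorem 4). This constant cannot be lowered (Theorem 5). For $\omega\to\infty$ the ratio is $1+o(1)$, which answers the question in the conclusion of [YFT25].
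- We identify a critical additive radius $r_*/n$. The guarantee holds from $(1+\eta)r_*/n$ on, while at $(1-\eta)r_*/n$ every estimator has ratio at least $(\ln d)^{\eta/3}$.
- Under approximate DP, the factor $\ln d$ in the critical radius becomes $\ln\min\{d,\varepsilon/\delta\}$, which can be of much smaller order.

### 1.1 Technical Contributions

**Lower bounds that lose no constant.** Assouad's method loses a constant in every coordinate. We instead use a product prior fitted to $p$ and compute its Bayes risk. For one count, geometric noise is optimal for every prior. This principle is known [GRS12, AS18, SY22]. We prove the version we need by combining the private Neyman–Pearson argument of [AS18] with the mixture representation of Bregman losses [EGJK16].

**Placing a product prior on the simplex.** A draw from a product prior does not sum to one. If other symbols absorb the excess, their counts give a second look at each coordinate and can change the constant. We let them absorb only a randomly rounded excess, and hide the remainder in the Poisson fluctuation of the sample size.

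**"Sampling twice" with many bins.** The estimator of [YFT25] uses half of the data to measure the mass of one set of rare symbols. We use a vanishing fraction to measure the masses of many sets, formed by binning the square roots of the noisy counts. The bins are fine enough to imitate the Bayes rule and few enough to cost a lower-order term.

### 1.2 Other Related Works

Grouping symbols by count goes back to Good [Goo53], and measuring the groups on held-out data to Jelinek and Mercer [JM85]. Comparison with the Bayes rule for the empirical prior is due to Robbins [Rob51]. Product priors are the classical route to sharp minimax constants [DJ94]. Truncated geometric noise is standard for approximate DP [AS18, DVGM22].

Without privacy, sharp KL constants are known for fixed alphabets [BS04] and for sparse Poisson prediction [YKK18]. Mourtada [Mou25] obtains sparsity-adaptive bounds up to constants. The works [OS15, HNSW25] bound the additive regret against permutation oracles, which is a different benchmark.

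## 2 Exact DP Instance-Optimality

Let $d\to\infty$, with $n,\varepsilon,\delta,r$ allowed to depend on $d$. The parameters $\eta\in(0,1)$ and $\omega\ge1$ are fixed unless stated otherwise. Positive constants $c,C$ depend only on them, and every $o(\cdot)$ is uniform in $p$. Put $b=\max\{1,1/\varepsilon\}$. Throughout we assume $n\ge b$ and
$$\delta=0,\ \ 0<\varepsilon\le\infty,\qquad\text{or}\qquad \varepsilon\le1,\ \ \frac{\ln(\varepsilon/\delta)}{\ln\ln d}\to\infty .\tag{A}$$
For exact constants we also assume
$$n/b^2\to\infty\qquad\text{and}\qquad b\le d/\ln d.\tag{B}$$
Condition (B) holds for every fixed $\varepsilon$ once $n\to\infty$.

**Neighborhood Choices.** Write $\lambda=np$ and $\lambda(J)=\sum_{i\in J}\lambda_i$. For $r>0$ let $S=\{i:\lambda_i\le r\}$ and $H=[d]\setminus S$. Define
$$N_{r,\omega}(p)=\Big\{q\in\Delta(d):\ |nq_i-\lambda_i|\le\max\{r,\omega\sqrt{\lambda_i}\}\ \ \forall i,\quad nq(S)\le\max\{r,\lambda(S)\}\Big\}.$$
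This combines the two perturbations of [YFT25] and keeps their cap on the mass of small symbols. Their parameters are $r=24\ln d/\varepsilon$ and $\omega=1$.

Let $\ell(u,a)=u\ln(u/a)-u+a$, $\Lambda=\ln\min\{d,\varepsilon/\delta\}$ and $\tau=\Lambda/\varepsilon$. The *critical radius* is the solution $r_*>\tau$ of
$$\ell(\tau,r_*)=\ln\ln d .$$
Thus $r_*\sim\Lambda/\varepsilon$ for bounded $\varepsilon$, and $r_*=\ln\ln d$ without privacy. For large $d$ we have $r_*\ge\tau+\ln\ln d\ge b\ln\ln d$.

Let $\rho(\omega)$ be the minimax squared error for estimating $\vartheta\in[-\omega,\omega]$ from $\mathcal N(\vartheta,1)$. A least favorable prior exists, and its Bayes rule is minimax. Also $\rho(\omega)<1$, $\rho(1)\approx0.45$, and $\rho(\omega)\to1$ as $\omega\to\infty$ [CS81, Bic81].

**Per-Instance Lower Bounds.** Let $Z$ be geometric noise, $\Pr[Z=z]\propto e^{-\varepsilon|z|}$ on $\mathbb Z$, with variance $\sigma^2$. Set
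$$D=|S|,\qquad s=\min\{n,\max\{r,\lambda(S)\}\},\qquad\theta=\min\{s/D,b\},\qquad\Gamma=\ln(eb/\theta),$$
$$v(u)=\sqrt{u+\sigma^2},\qquad V(u)=\frac{v(u)^2}{2u},\qquad\Phi=D\theta\Gamma+\sum_{i\in H}V(\lambda_i),$$
where $D\theta\Gamma=0$ if $D=0$. The first bound gives the order of the local risk.

**Theorem 1.** If $r\ge b$, then $n\cdot\mathrm{lower}(p,N_{r,\omega})\ge c\,\Phi$. Here (A) may be replaced by $\delta\le\varepsilon$.

The second bound loses no constant. For a prior $\pi$, draw $\xi\sim\pi$, $X\sim\mathrm{Poi}(\xi)$ and $Y=X+Z$. Let $m(Y)=\mathbb E[\xi\mid Y]$, and let $B(\pi)=\mathbb E\,\ell(\xi,m(Y))$ be the Bayes risk. Under (B) put
$$\gamma=(\ln d)^{-1/5},\qquad Q=\min\{\ln\ln d,\ n/b^2\},\qquad K=\sqrt{\ln Q}.$$
Call $(I,\pi)$ *admissible* if $I\subseteq S$, every $i\notin I$ has $\lambda_i\ge Kb$, and $\pi$ is a law on $[0,2Kb]$ whose mean $\bar\pi$ satisfies
$$D\bar\pi\le s,\qquad(1-\gamma)\lambda(I)\le|I|\bar\pi\le s-\lambda(S\setminus I).$$

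**Theorem 2.** Assume (B) and $r\ge r_*$. Uniformly over admissible pairs,
$$n\cdot\mathrm{lower}(p,N_{r,\omega})\ \ge\ |I|B(\pi)+\rho(\omega)\sum_{i\notin I}V(\lambda_i)-o(\Phi).$$

Both proofs are in Appendix C.

### 2.1 An Exactly Instance-Optimal Binned Estimator

Let $T=\lceil(\Lambda+\ln\Lambda)/\varepsilon+\sqrt{\ln\ln d}\,\rceil$. Use $\gamma=(\ln d)^{-1/5}$ if $b\le d/\ln d$, and $\gamma=\eta/4$ otherwise. Let $W=Z$ if $\Lambda=\ln d$. Otherwise let $W$ be $Z$ conditioned on $|Z|\le T$.

> **Algorithm 1 (Binned "Sampling Twice").**
> 1. **Split.** Hold out each record independently with probability $\gamma$. Call the remaining histogram $x^{(1)}$ and the held-out one $x^{(2)}$.
> 2. **Add noise.** Let $y_i=x^{(1)}_i+W_i$. If $y_i>T$, set $a_i=y_i$.
> 3. **Bin.** For $j\ge0$ let $L_j=\{i:\ y_i\le T,\ \lceil\gamma^{-1}\sqrt{(y_i)_+/b}\,\rceil=j\}$.
> 4. **Measure each bin.** For $i\in L_j$ set $a_i=\dfrac{1-\gamma}{\gamma|L_j|}\max\{x^{(2)}(L_j)+Z_j,\ b\}$.
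> 5. **Return** $a/\sum_ia_i$.

All noise variables are independent. The algorithm does not use $r$ or $\omega$.

**Instance-optimality Guarantee.** Appendix D proves the following bound.

**Theorem 3.** Let $r\ge(1+\eta)r_*$ and let $d$ be large. Algorithm 1, denoted $\mathcal A$, is $(\varepsilon,\delta)$-DP and satisfies $n\cdot\mathrm{risk}(p,\mathcal A)\le C\Phi$. Under (B), every $p$ has an admissible pair with
$$n\cdot\mathrm{risk}(p,\mathcal A)\ \le\ |I|B(\pi)+\sum_{i\notin I}V(\lambda_i)+o(\Phi).$$

**Theorem 4 (Main).** Assume (A), $n\ge b$ and $r\ge(1+\eta)r_*$. Algorithm 1 has competitive ratio $O(1)$ with respect to $N_{r,\omega}$. If (B) holds, then for all $p\in\Delta(d)$,
$$\mathrm{risk}(p,\mathcal A)\le\Big(\frac1{\rho(\omega)}+o(1)\Big)\,\mathrm{lower}(p,N_{r,\omega}).$$
If in addition $\omega\to\infty$, at any rate, the ratio is at most $1+o(1)$.

*Proof.* Theorems 1 and 3 give the first claim. Theorem 2, applied to the pair from Theorem 3, gives $\rho(\omega)\,\mathrm{risk}\le\mathrm{lower}+o(\Phi/n)$. The error term is $o(\mathrm{lower})$ by Theorem 1. The last claim follows because $N_{r,\omega}$ increases with $\omega$ and $\rho(\omega)\to1$. ∎

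**Discussions on the Neighborhood Size.** Neither the radius nor the ratio can be improved, as we prove in Appendix E.

**Theorem 5.** Every $(\varepsilon,\delta)$-DP estimator has competitive ratio with respect to $N_{r,\omega}$ at least

1. $(\ln d)^{\eta/3}$ for large $d$, if $r\le(1-\eta)r_*$ and $n\ge2r_*\ln d$, however large $\omega$ is;
2. $1/\rho(\omega)-o(1)$, if (B) holds, $r\ge r_*$ and $n/(dr^2)\to\infty$.

### 2.2 Comparison to Prior Instance-Optimality Results

| Setting | Sufficient radius $r$ in [YFT25] | Sharp threshold here |
|---|---|---|
| Pure DP, $\varepsilon\le1$ | $24\ln d/\varepsilon$ | $\ln d/\varepsilon$ |
| Approximate DP, $\varepsilon\le1$ | $24\ln d/\varepsilon$ | $\ln\min\{d,\varepsilon/\delta\}/\varepsilon$ |
| No privacy | $r\ge1$ with $re^{-r}\le1/\ln d$ | $\ln\ln d$ |

In each row the ratio improves from $O(1)$ to $1/\rho(\omega)+o(1)$ under (B). In the last row the earlier radius turns out to be optimal.

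The theorem of [YFT25] uses the union of two neighborhoods, one for each kind of perturbation. Each construction in our proof of Theorem 1 uses only one kind. So the $O(1)$ statement of Theorem 4 also holds for that union, at the smaller radius.

## 3 Conclusion

Above the critical radius, and with growing $\omega$, knowing the neighborhood gives a private estimator no first-order advantage. Below the critical radius the advantage is unbounded. Our results are asymptotic in $d$, and the $o(1)$ terms we prove decay very slowly. Outside (B) we obtain only a constant ratio, and the exact constant there remains open.

## A Tools for Lower Bounds

Write $|\nu|=\sum_i\nu_i$. Direct computation gives
$$\ell(u,a)=\int_0^\infty c_t(u,a)\frac{dt}t,\qquad c_t(u,a)=(u-t)_+-(u-t)\mathbf 1\{a>t\}\ge0,\tag1$$
$$\frac{(u-a)^2}{2\max\{u,a\}}\le\ell(u,a)\le\frac{(u-a)^2}{2\min\{u,a\}},\qquad \ell(u,a)\le a+u\ln_+\frac ua,\tag2$$
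$$\sum_i\ell(\nu_i,a_i)=|\nu|\,\mathrm{KL}\Big(\frac\nu{|\nu|},\frac a{|a|}\Big)+\ell(|\nu|,|a|).\tag3$$
Moving $a$ toward $u$ decreases $\ell(u,a)$. Raising $a$ by $t$ increases it by at most $t$. In lower bounds we write $a=n\mathcal A(x)$, so that $n\,\mathrm{KL}(q,\mathcal A(x))=\sum_i\ell(nq_i,a_i)$.

**Lemma 6.** If $\delta\le\varepsilon$, the output laws of an $(\varepsilon,\delta)$-DP algorithm on $\mathrm{Poi}(\nu)$ and $\mathrm{Poi}(\nu')$ have total variation distance at most $\min\{2\|\nu-\nu'\|_1/b,\ (\sum_i\ell(\nu_i,\nu_i'))^{1/2}\}$.

*Proof.* On neighbors the distance is at most $\min\{1,1-e^{-\varepsilon}+\delta\}\le2/b$. The two histograms can be coupled at expected $\ell_1$ distance $\|\nu-\nu'\|_1$. The second bound follows from Pinsker's inequality. ∎

**Lemma 7 (Geometric noise is optimal).** Let $\xi\sim\pi$ lie in $[u_-,u_+]$, let $X\sim\mathrm{Poi}(\xi)$, and let $M$ be an $(\varepsilon,\delta)$-DP function of one count. If $\delta=0$, then $\mathbb E\,\ell(\xi,M(X))\ge B(\pi)$. If $\delta>0$, then for any integer $x_0\ge0$ and positive $u_0\in[u_-,u_+]$,
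$$\mathbb E\,\ell(\xi,M(X))\ge B(\pi)-(u_0-u_-)-\delta(u_+-u_-)\ln\frac{u_+}{u_0}\cdot\mathbb E\big[|X-x_0|e^{\varepsilon|X-x_0|}\big].$$

*Proof.* The case $\varepsilon=\infty$ is immediate. Otherwise fix $t>0$ and let $f(x)=\Pr[M(x)>t]$. Then
$$\mathbb Ec_t(\xi,M(X))-\mathbb Ec_t(\xi,m(Y))=\mathbb E(m(Y)-t)_+-\mathbb E[(\xi-t)f(X)].\tag4$$
Let $F(y)=\min\{e^\varepsilon y,\,1-e^{-\varepsilon}(1-y)\}$, an increasing bijection of $[0,1]$. We claim that the right side of (4) is nonnegative for every $f:\mathbb N\to[0,1]$ with $f(x+1)\le F(f(x))$.

The Poisson family has monotone likelihood ratio. So there is an $x_1\le\infty$ such that $\mathbb E[(\xi-t)\mathbf 1\{X=x\}]$ is nonpositive for $x<x_1$ and nonnegative for $x\ge x_1$. If $x_1=\infty$ the claim is clear. Otherwise let $f^*(x)=\Pr[x+Z+U>y_0]$, where $U$ is uniform on $[0,1]$ and $y_0\in[-\infty,\infty]$ is chosen so that $f^*(x_1)=f(x_1)$.

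Since the tails of $Z$ are geometric, each step multiplies $f^*$ by $e^\varepsilon$ or $1-f^*$ by $e^{-\varepsilon}$. As $f^*$ is itself $\varepsilon$-DP, this means $f^*(x+1)=F(f^*(x))$. By induction, $f\le f^*$ above $x_1$ and $f\ge f^*$ below it. Hence
$$\mathbb E[(\xi-t)f(X)]\le\mathbb E[(\xi-t)\mathbf 1\{Y+U>y_0\}]\le\mathbb E(m(Y)-t)_+ .$$
This proves the claim, and integrating by (1) settles the case $\delta=0$.

If $\delta>0$, privacy gives $f(x+1)\le F(f(x))+\delta$ and $f(x-1)\ge F^{-1}(f(x))-\delta$. Start from $f_0(x_0)=f(x_0)$ and, moving away from $x_0$, set
$$f_0(x+1)=\min\{f(x+1),F(f_0(x))\},\qquad f_0(x-1)=\max\{f(x-1),F^{-1}(f_0(x))\}.$$
The claim applies to $f_0$. Both $F$ and $F^{-1}$ are $e^\varepsilon$-Lipschitz, so $|f(x)-f_0(x)|\le\delta|x-x_0|e^{\varepsilon|x-x_0|}$. Now integrate (4) over $t\in[u_0,u_+]$. The omitted part of $B(\pi)$ is at most $u_0-u_-$, because $\mathbb Ec_t(\xi,m(Y))\le\mathbb E(t-\xi)_+\le t$. ∎

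## B Useful Lemmas for Poisson and Geometric Random Variables

In this section $Y=\mathrm{Poi}(\mu)+W$, where $W$ has either noise law of Section 2.1. Both laws are symmetric and satisfy
$$\Pr[W\ge z]\le e^{-\varepsilon z}\ \ (z>0),\qquad\Pr[W=z]\le b^{-1}e^{-|z|/b},\qquad\mathbb EW^2\le\sigma^2\le2b^2.\tag5$$
For the truncated law, the middle bound uses $\sum_{|z|\le T}e^{-\varepsilon|z|}\ge2(1-e^{-\varepsilon T})/\varepsilon\ge b$. With Bernstein's inequality for the Poisson part we get
$$\Pr[|Y-\mu|\ge z]\le4\exp(-c\min\{z^2/\mu,\ z/b\}).\tag6$$
Also $\sigma^2=1/(2\sinh^2(\varepsilon/2))\ge b^2$ when $\varepsilon\le1$. So for $\mu\ge b$,
$$b^2\le v(\mu)^2\le3b\mu,\qquad\mathbb E(Y-\mu)^4\le Cv(\mu)^4,\qquad\Pr[Y\le\mu/2]\le4e^{-c\mu/b}.\tag7$$

**Lemma 8 (Plug-in error).** Let $y\mapsto\tilde y$ satisfy $y\le\tilde y\le(\sqrt{y_+}+\alpha\sqrt b)^2$ for some $\alpha\in[0,1]$. Then $\mathbb E\,\ell(\mu,\max\{\tilde Y,b\})\le Cb$ for all $\mu\ge0$. For $\mu\ge b$,
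$$\mathbb E[\ell(\mu,\tilde Y);\,Y>\mu/2]\le\big(1+C\sqrt{b/\mu}\big)V(\mu)+C\alpha b .$$

*Proof.* Let $\mu\ge b$ and $Y>\mu/2$. By (2),
$$\ell(\mu,Y)\le\frac{(Y-\mu)^2}{2\mu}\Big(1+\frac{2|Y-\mu|}\mu\Big).$$
Also $\tilde Y-Y\le4\alpha\sqrt{bY}$, so convexity gives
$$\ell(\mu,\tilde Y)-\ell(\mu,Y)\le(\tilde Y-Y)(1-\mu/\tilde Y)\le4\alpha\sqrt{2b/\mu}\,|Y-\mu|+16\alpha^2b.$$
Taking expectations and using (7) proves the second claim.

For the first claim with $\mu\ge b$, the event $Y\le\mu/2$ adds at most $4e^{-c\mu/b}(3\mu+\mu\ln(\mu/b))\le Cb$. If $\mu<b$, the loss is at most $2Y_++2b$ by (2). ∎

**Lemma 9 (False positives).** If $\mu\le b$ and $t\ge0$ is an integer, then $\mathbb E[Y;Y>t]\le\mathbb E[W;W>t]+4\mu$.

*Proof.* Let $\varphi(x)=\mathbb E[x+W;\,x+W>t]$. Since $t\le x+|t-x|$, (5) gives
$$\varphi(x+1)-\varphi(x)\le1+(t+1)\Pr[W=t-x]\le3+x/b.$$
So $\varphi(x)\le\varphi(0)+3x+x(x-1)/(2b)$. Take the Poisson expectation. ∎

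**Lemma 10 (False negatives).** If $\mu\ge(1+\eta/2)r_*$ and $d$ is large, then $T<\mu$ and $\Pr[Y\le T]\le2e^{-c\mu/b}/\ln d$.

*Proof.* The function $h(t)=\ell(t,1)$ is decreasing on $[0,1]$. Put $t_*=\tau/r_*$ and $\kappa=1+\eta/2$, so that $r_*h(t_*)=\ln\ln d$. Then
$$\mu h(t_*/\kappa)\ge\frac\mu\kappa h(t_*)+\Big(1-\frac1\kappa\Big)\mu h(1/\kappa)\ge\ln\ln d+2c\mu .$$
By uniform continuity there is $\beta=\beta(\eta)>0$ such that $t_1=t_*/\kappa+2\beta<1$ and $\mu h(t_1)\ge\ln\ln d+c\mu$.

Since $T=\tau+o(r_*)$, we have $T\le(t_1-\beta)\mu$. The Poisson Chernoff bound and (5) give $\Pr[Y\le T]\le e^{-\mu h(t_1)}+e^{-\varepsilon\beta\mu}$. Finally, $\varepsilon\mu\ge(\Lambda+\mu/b)/2$ and $\Lambda/\ln\ln d\to\infty$. ∎

## C Deferred Proofs for Per-Instance Lower Bounds

The function $z\mapsto z\ln(ebD/z)$ increases on $(0,bD]$, and $s\ge b$. So for $D\ge1$,
$$\max\big\{b\ln(eD),\ \min\{s,bD\}\big\}\le D\theta\Gamma\le bD.\tag8$$
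Either $D\ge d/2$ or $|H|\ge d/2$, and $V\ge1/2$. Therefore
$$\Phi\ge cb\ln d\qquad\text{whenever }b\le d/\ln d.\tag9$$

### C.1 Proof of Theorem 1

The constructions adapt those of [YFT25].

**Large symbols.** Sort $H$ increasingly and pair consecutive symbols. Independently in each pair, with probability $1/2$, move mass $u_i$ from the lighter symbol $i$ to the other. Take either $u_i=b/8$ for all pairs or $u_i=\sqrt{\lambda_i}/8$ for all pairs. By Lemma 6, flipping one pair changes the output law by at most $1/2$. By (2), $\ell(\lambda_i,a)+\ell(\lambda_i-u_i,a)\ge u_i^2/(4\lambda_i)$ for every $a$. So each pair costs at least $u_i^2/(16\lambda_i)$.

If $|H|\ge2$, the better of the two choices gives $c\sum_HV(\lambda_i)$. If $|H|=1$, that sum is $O(D\theta\Gamma)$ by (7) and (8).

**Small symbols.** If $1\le D\le3$, set the heaviest symbol of $S$ to $0$ or $b/8$, and compensate at a symbol of $H$. The same two-point argument gives $cb$, which suffices by (8).

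If $D\ge4$, pick $G\subset S$ of size $\lfloor D/2\rfloor$. In it take $j=\min\{\lfloor|G|/2\rfloor,\lfloor s/b\rfloor\}$ disjoint blocks of size $\kappa=\lfloor|G|/j\rfloor\ge2$. Put mass $b/8$ on one random symbol per block and zero on the rest of $G$. The total is $z=jb/8\le s$.

Give $S\setminus G$ total mass $(\lambda(S)-z)_+$. This is feasible because $\lambda(G)\le r|S\setminus G|$. If $z>\lambda(S)$, then $\lambda(S)<s\le\min\{n,r\}$, so a symbol of $H$ can supply the difference.

A block $\mathcal B$ with chosen symbol $i$ has loss at least $\frac b8\ln(a(\mathcal B)/a_i)$ by (3). At least a third of its symbols have $a_i/a(\mathcal B)\le3/(2\kappa)$. Emptying the block makes the data independent of $i$ and changes the output law by at most $1/4$. So the expected loss of the block is at least $\frac b{96}\ln(2\kappa/3)$. The sum over blocks is at least $cD\theta\Gamma$. ∎

### C.2 Proof of Theorem 2

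Let $\zeta=Q^{-1/8}$. For large $d$,
$$r,s\ge Qb,\qquad n\ge Qb^2,\qquad\gamma,\ b\delta\le1/Q,\qquad e^{O(K)}=Q^{o(1)}.$$
It suffices to prove the theorem with any fixed $\rho'<\rho(\omega)$ in place of $\rho(\omega)$.

**Lemma 11 (Window priors).** For each $u\ge Kb$ there is a prior with mean $u$, supported within distance $\min\{K^{1/4}v(u),\ (1-\zeta)\max\{r,\omega\sqrt u\}\}$ of $u$, under which every $(\varepsilon,\delta)$-DP map $M$ has $\mathbb E\,\ell(\xi,M(X))\ge(\rho'-o(1))V(u)$.

*Proof.* Write $v=v(u)$ and $w=K^{1/4}v$. By (7), $w=o(u)$. So by (2), $\ell(\xi,a)=(1+o(1))(\xi-a)^2/(2u)$ for $\xi,a\in[u-w,u+w]$.

*Case $u>Kb^2$.* Here $V(u)=1/2+o(1)$. Symmetrize, shrink and discretize a least favorable prior. This gives a fixed symmetric law with finite support in $(-\omega,\omega)$ and Gaussian Bayes risk at least $\rho'$. Draw $\vartheta$ from it and let $\xi=u+\sqrt u\,\vartheta$.

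Given $\vartheta$, the variable $G_u=(X-u)/\sqrt u$ converges in law to $\mathcal N(\vartheta,1)$. The log-likelihood ratio of $\vartheta'$ against $0$ is $\vartheta'G_u-\vartheta'^2/2+o_P(1)$. The posterior variance is a bounded continuous function of these finitely many ratios. So the Bayes risk converges to the Gaussian one, even without privacy.

*Case $u\le Kb^2$.* Now $w\le Kb=o(r)$. Let $\pi$ be uniform on $[u-w,u+w]$. For an integer $y$, let $\Xi_y$ be Gamma distributed with shape $A=(y-Z+1)_+$. Its density at $\xi>0$ is $\Pr[Y=y\mid\xi]$. Hence
$$\mathbb E(\xi-m(Y))^2=\frac1{2w}\sum_y\mathbb E\big[(\Xi_y-m(y))^2;\ |\Xi_y-u|\le w\big].$$
Consider the $(2-o(1))w$ integers with $|y-u|\le w-K^{1/8}v$. For them $\mathbb E(Z-y-1)_+^2\le\mathbb EZ^4/y^2=o(v^2)$. Given $A$, the Gamma law has mean $A$, variance $A$ and fourth central moment $3A^2+6A$. So $(\Xi_y-y)/v$ has mean $o(1)$, variance $1+o(1)$ and bounded fourth moment.

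Truncating this variable at $\pm K^{1/8}$ changes its moments of order at most two by $o(1)$. Each such $y$ therefore contributes at least $(1-o(1))v^2$ to the sum, and $B(\pi)\ge(1-o(1))V(u)$.

Apply Lemma 7 with $u_0=u_-=u-w$ and $x_0=\lfloor u\rfloor$. If $\delta>0$, then $\varepsilon=1/b$, and the Poisson moment generating function gives
$$\mathbb E\big[|X-x_0|e^{\varepsilon|X-x_0|}\big]\le b\,\mathbb Ee^{2|X-x_0|/b}\le be^{O(K)}.$$
The error term is at most $C\delta(w^2/u)\,be^{O(K)}=o(V(u))$. ∎

**Step 1: a product prior.** Let $\bar\lambda_i=\bar\pi$ for $i\in I$, and $\bar\lambda_i=\lambda_i$ otherwise. Then $\bar\lambda(S)\le s$. For $J\in\{S,H\}$ we reserve a set $A_J$.

- If $|J|\le\sqrt{\ln d}$, take $A_J=J$.
- Otherwise take the $\lceil\zeta|J|\rceil$ symbols of $J$ with largest $\bar\lambda_i$, breaking ties by larger $\lambda_i$.

Let $G_J=J\setminus A_J$ and $G=G_S\cup G_H$. Draw $\xi_i$ independently for $i\in G$, from $\pi$ if $i\in I$ and from the window prior at $\lambda_i$ otherwise.

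The reserved symbols contribute $o(\Phi)$ to the claimed bound. To see this, note that $\bar\pi\le2K\theta$. Lemma 8 and the constant estimate $\theta$ give $B(\pi)\le\min\{Cb,\,CK^2\theta\Gamma\}$. So a fully reserved $J$ costs $O(b\sqrt{\ln d})$, which is $o(\Phi)$ by (9). Otherwise $A_H$ costs at most $2\zeta\Phi$, because $V$ is decreasing, and $A_S\cap I$ costs $O(\zeta K^2\Phi)$. Since $|S\setminus I|\le s/(Kb)$, the set $A_S\setminus I$ costs $O(\min\{\zeta bD,s/K\})=o(\Phi)$ by (8). The same count shows that $\sum_{i\notin I}V(\lambda_i)\le C\Phi$.

**Step 2: restoring the total mass.** For nonempty $G_J$ put
$$w_S=2K\big(b+\sqrt{s/Q}\big),\qquad w_H=2K^{1/4}\,v\big(\max_{i\in G_H}\lambda_i\big).$$
Since $|A_J|\ge Q$, every $i\in G_J\setminus I$ has $\lambda_i\le\bar\lambda(J)/Q$. Hence $w_J$ bounds the diameter of each prior in $G_J$. Moreover $w_J\le\zeta^3\sqrt n$ and $w_S\le\zeta^3s$.

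Let $z_J=\xi(G_J)$. Round $z_S$ up and $z_H$ down to independent, uniformly shifted grids of mesh $w_J/\zeta$, and call the results $\hat z_J$. If $G_J=\emptyset$, set $w_J=z_J=\hat z_J=0$. Let $\mathcal E$ be the event
$$\lambda(G_S)-\zeta s/2\le\hat z_S\le(1-\zeta/2)s,\qquad|\hat z_H-\lambda(G_H)|\le w_H|H|^{2/3}.$$
Admissibility and the choice of $A_S$ give $(1-\gamma)\lambda(G_S)\le\mathbb Ez_S\le(1-\zeta)s$. By (7), $\operatorname{Var}z_S\le CKbs\le CKs^2/Q$. Also $\mathbb Ez_H=\lambda(G_H)$ and $\operatorname{Var}z_H\le|H|w_H^2$. Chebyshev's inequality gives $\Pr[\mathcal E^c]\le\zeta^2$.

Define $\nu_i=\xi_i$ on $G$. The other coordinates of $\nu$ depend only on $(\hat z_S,\hat z_H)$. Off $\mathcal E$ they equal $\lambda_i$. On $\mathcal E$ we change them as follows.

- Give $A_S$ total mass $(\lambda(S)-\hat z_S)_+$, with $0\le\nu_i\le\lambda_i+r/2$. This is possible because $\zeta s\le r|A_S|$ when $D\ge1$.
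- If $\hat z_S>\lambda(S)$, then $s\le r$ and $H\ne\emptyset$. Take the difference, which is at most $(1-\zeta/2)r$, from the heaviest symbol of $H$.
- Add $\lambda(G_H)-\hat z_H$ to the other symbols of $A_H$ in equal shares. Each moves by $O(w_H|H|^{-1/3}/\zeta)=o(v(\lambda_i))$.

We claim that $q=\nu/|\nu|$ lies in $N_{r,\omega}(p)$ on $\mathcal E$. With $z'=\max\{\lambda(S),\hat z_S\}\le s$,
$$\nu(S)=z'-(\hat z_S-z_S)\le z',\qquad\nu(H)=n-z'+(z_H-\hat z_H)\ge n-z'.$$
Hence $nq(S)\le s$ and $\big||\nu|-n\big|\le\zeta^2\sqrt n$.

Write $r_i=\max\{r,\omega\sqrt{\lambda_i}\}$. Every coordinate has $\nu_i\le\lambda_i+(1-\zeta/2)r_i$, and those in $H$ also have $\nu_i\ge\lambda_i-(1-\zeta/2)r_i$. On $S$ the lower constraint is automatic. Finally, $|nq_i-\nu_i|\le2\zeta^2\sqrt{\nu_i}\le4\zeta^2r_i$. This proves the claim.

**Step 3: one symbol at a time.** Draw $x\sim\mathrm{Poi}(\nu)$, and let $a'$ be any $(\varepsilon,\delta)$-DP function of $x$. Fix $i\in G$ and condition on $\xi_{-i}$ and on the grids. With probability at least $1-\zeta$, the rounded totals do not change as $\xi_i$ ranges over its support. In that case $x_{-i}$ is independent of $(\xi_i,x_i)$, so $a_i'$ is a private function of the single count $x_i$.

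For $i\notin I$ apply Lemma 11. For $i\in I$ apply Lemma 7 with $[u_-,u_+]=[0,2Kb]$, $u_0=\theta/K$ and $x_0=0$. When $\delta>0$ we have $\mathbb E[Xe^{\varepsilon X}]\le\bar\pi e^{O(K)}$, so the error is at most $\theta/K+\delta b\,e^{O(K)}\theta\Gamma=o(\theta\Gamma)$. Therefore $\mathcal L=\sum_{i\in G}\ell(\xi_i,a_i')$ satisfies
$$\mathbb E\mathcal L\ge|I|B(\pi)+\rho'\sum_{i\notin I}V(\lambda_i)-o(\Phi).\tag{10}$$

**Step 4: returning to the simplex.** Given a private estimator $a=n\mathcal A(x)$, form $a'$ as follows.

- On $G\setminus I$, clip each coordinate to the range of its prior.
- On $G\cap I$, scale the vector down, if necessary, to total $\min\{s,2KbD\}$. Then raise each coordinate to at least $\theta/K$.

On $\mathcal E$ we have $\xi(G\cap I)\le\min\{s,2KbD\}$, so by (3) the scaling does not increase the loss. Using (3) again,
$$\mathcal L\le(1+o(1))\,n\,\mathrm{KL}(q,\mathcal A(x))+1+D\theta/K\qquad\text{on }\mathcal E.$$
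On every outcome, (2) gives
$$\mathcal L\le\bar{\mathcal L}:=\xi(G\cap I)\ln(2K^2b/\theta)+3KD\theta+C\sqrt K\,\Phi .$$
The bound $\bar{\mathcal L}$ does not depend on $x$. We have $\mathbb E\,\xi(G\cap I)^2\le(D\bar\pi)^2+2KbD\bar\pi\le8(KD\theta)^2$, so $\|\bar{\mathcal L}\|_2\le CK^2\Phi$.

By Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $\zeta\|\bar{\mathcal L}\|_2=o(\Phi)$ to $\mathbb E\mathcal L$. On $\mathcal E$, replacing $\mathrm{Poi}(\nu)$ by $\mathrm{Poi}(nq)$ changes the output law by at most $\ell(|\nu|,n)^{1/2}\le\zeta^2$, by Lemma 6. This costs at most $\zeta^2\,\mathbb E\bar{\mathcal L}=o(\Phi)$. Hence
$$\mathbb E\mathcal L\le(1+o(1))\,n\sup_{q\in N_{r,\omega}(p)}\mathrm{risk}(q,\mathcal A)+o(\Phi).$$
The factor $1+o(1)$ here is at most $1+\zeta^2$, and $\mathbb E\mathcal L\le CK^2\Phi$. So together with (10) this proves Theorem 2. ∎

## D Deferred Proofs for Per-Instance Upper Bounds

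### D.1 Privacy and an Oracle Inequality

Couple the splits of two neighboring datasets. The extra record changes one coordinate of $x^{(1)}$ or, given $y$, at most one sum $x^{(2)}(L_j)$. Geometric noise makes either release $\varepsilon$-DP. With truncated noise, the likelihood ratio bound fails only on an outcome of probability $\Pr[W=T]\le\varepsilon e^{-\varepsilon T}\le\delta$. So Algorithm 1 is $(\varepsilon,\delta)$-DP.

Let $\mu=(1-\gamma)\lambda$. The histograms $x^{(1)}\sim\mathrm{Poi}(\mu)$ and $x^{(2)}\sim\mathrm{Poi}(\gamma\lambda)$ are independent. For $y\le T$ let $\tilde y$ be the largest integer in the bin of $y$, and for $y>T$ let $\tilde y=y$. This map satisfies the hypothesis of Lemma 8 with $\alpha=\gamma$.

A *bin rule* is a function $g$ of $\tilde y$ with $g(y)\in[b/d,T]$ for $y\le T$ and $g(y)=y$ for $y>T$. Write $R(u,g)=\mathbb E\,\ell(u,g(\mathrm{Poi}(u)+W))$.

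**Lemma 12.** For every bin rule $g$, which may depend on $p$,
$$(1-\gamma)\,n\cdot\mathrm{risk}(p,\mathcal A)\le\sum_{i\in S}R(\mu_i,g)+\sum_{i\in H}V(\mu_i)+\mathrm{Err},$$
where $\mathrm{Err}=O(\Phi)$ always and $\mathrm{Err}=o(\Phi)$ if $b\le d/\ln d$.

*Proof.* By (3), the left side is at most $\mathbb E\sum_i\ell(\mu_i,a_i)$. Within a bin,
$$\sum_{i\in L_j}\ell(\mu_i,a_i)=\min_{t\ge0}\sum_{i\in L_j}\ell(\mu_i,t)+\ell\big(\mu(L_j),a(L_j)\big).$$
The first term is at most the loss of $g$ on $L_j$. Given $y$, the second has mean at most $Cb/\gamma$ by Lemma 8.

For $i\in H$ we have $\mu_i\ge(1+\eta/2)r_*$, so $\mu_i/b\to\infty$. Lemma 8 with $\alpha=0$, Lemma 10 and (7) give
$$R(\mu_i,g)\le(1+o(1))V(\mu_i)+\mu_i\ln\frac{\mu_id}b\cdot\frac{2e^{-c\mu_i/b}}{\ln d}+4\mu_i\ln\frac{\mu_i}b\cdot e^{-c\mu_i/b}.$$
This is $(1+o(1))V(\mu_i)$, because $V(\mu_i)\ge b^2/(2\mu_i)$.

It remains to count bins. Since $T\le Cb\Lambda$, there are at most $C\sqrt\Lambda/\gamma$ of them. If $b\le d/\ln d$, their total cost is $O(b(\ln d)^{9/10})$, which is $o(\Phi)$ by (9).

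Otherwise $\gamma$ is constant and $b=1/\varepsilon$. Counting only nonempty bins, the cost is at most $Cb\min\{D,\sqrt\Lambda\}+Cb\sum_{i\in H}\Pr[y_i\le T]$. The second term is $o(\Phi)$ by Lemma 10. The first is $O(\Phi)$ by (8), because either $D=d$ or $s\ge r\ge b\Lambda$. ∎

### D.2 Proof of Theorem 3

We choose $g$ according to $p$. The case $D=0$ needs no choice, so assume $D\ge1$.

**A bound of the right order.** If $s>bD$, the rule $g(y)=\max\{\tilde y,b\}$ has $\sum_SR(\mu_i,g)\le CbD\le C\Phi$ by Lemma 8.

Now let $s\le bD$, so that $\theta=s/D\ge b/d$. Let $t$ be the largest integer in the bin of $\min\{T,\lceil2b\Gamma\rceil\}$. Then $b\le t\le12b\Gamma$. Set $g(y)=\theta$ for $y\le t$ and $g(y)=\tilde y$ otherwise. Fix a mean $u$.

The event $Y\le t$ contributes at most $\theta+u\ln_+(u/\theta)\Pr[Y\le t]$. If $u\le24b\Gamma$, this is at most $\theta+u(\Gamma+\ln(24\Gamma))$. For larger $u$ it is at most $\theta+Cu$ by (7).

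For $u\ge b$, the event $Y>t$ contributes at most $Cb\le Cu$ by Lemma 8. For $u<b$, the loss on this event is at most $\tilde Y\le4Y$, so Lemma 9 bounds its contribution by $4\,\mathbb E[W;W>t]+16u$. By (5), $\mathbb E[W;W>t]\le b(\varepsilon t+1)e^{-\varepsilon t}$. This is $O(\theta)$ if $t\ge2b\Gamma$, and $O(b/d)$ if $t=T$ and $\Lambda=\ln d$. If $t=T$ and the noise is truncated, the expectation is zero.

Summing over $S$,
$$\sum_{i\in S}R(\mu_i,g)\le s(\Gamma+\ln\Gamma+C).\tag{11}$$
With Lemma 12 this proves $n\cdot\mathrm{risk}\le C\Phi$. From now on assume (B). All factors $1-\gamma$ then cost only $o(\Phi)$.

**Sparse case: $s\le bDK^{-1/10}$.** Here $\Gamma\to\infty$. Take $I=S$. Let $\pi$ put mass $\theta\Gamma/b=o(1)$ at $b/\Gamma$ and the rest at $0$. This pair is admissible.

Given $\xi=0$, the mean of $m(Y)$ is at most $2\theta$, so $m(Y)>\theta\Gamma$ has probability at most $2/\Gamma$. By Lemma 6, this event has probability at most $4/\Gamma$ given $\xi=b/\Gamma$. Since $m\le b/\Gamma$,
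$$B(\pi)=\mathbb E\Big[\xi\ln\frac\xi{m(Y)}\Big]\ge\theta\Big(1-\frac4\Gamma\Big)\ln\frac b{\theta\Gamma^2}=(1-o(1))\,\theta\Gamma.$$
So the right side of (11) is at most $|I|B(\pi)+o(\Phi)$.

**Dense case: $s>bDK^{-1/10}$.** By (8), an error of $O(bK^{-1/5})$ per symbol of $S$ is $o(\Phi)$ in total. Let $w=bK^{3/5}$. By pigeonhole there is $z\in[Kb,2Kb]$ such that at most $CDK^{-2/5}$ symbols of $S$ have $|\mu_i-z|\le2w$.

Take $I=\{i\in S:\mu_i\le z\}$. Let $\pi$ be the empirical law of $(\mu_i)_{i\in I}$, or the point mass at $0$ if $I=\emptyset$. This pair is admissible.

For $\tilde y>z$ set $g(y)=\tilde y$. For $\tilde y\le z$, obtain $g(y)$ by clipping $m(\tilde y)$ to $[\tilde y-2w,\tilde y+2w]$ and then raising it to at least $b/K$. This is a bin rule because $T\ge b\sqrt{\ln\ln d}\ge3Kb$.

Rounding hardly changes $m$. For $y\le0$, the form of the geometric noise gives $m(y)=m(0)$. For $0<y\le5Kb$ we have $\tilde y-y\le C\gamma b\sqrt K$. If $b=1$, this forces $\tilde y=y$. If $b>1$, each likelihood changes by a factor of at most $e^{1/b}$ per step. In all cases $m(\tilde y)=(1+O(\gamma\sqrt K))\,m(y)$.

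Consider a symbol of $S$ with mean $u=\mu_i\le4Kb$. By (2) its loss has $L^2$ norm $O(K^2b)$. By (6), $\Pr[|Y-u|>w]\le4e^{-cK^{1/5}}$, so this event is negligible. On its complement $|\tilde Y-u|\le2w$, and there are three cases.

1. If $u<z-2w$, clipping moves the estimate toward $u$. The loss is at most $\ell(u,m(Y))+b/K+C\gamma K^{3/2}b$.
2. If $|u-z|\le2w$, then $|g(Y)-u|\le4w$, and by (2) the loss is $O(bK^{1/5})$. These symbols cost $O(bDK^{-1/5})$ in total.
3. If $u>z+2w$, then $g(Y)=\tilde Y$. By Lemma 8 the expected loss is at most $V(u)+O(b/\sqrt K)$.

The third bound also holds for $u>4Kb$. Indeed $g(Y)=\tilde Y$ on $Y>u/2$, and the complementary event costs at most $4e^{-cu/b}(3u+u\ln(Ku/b))$.

With geometric noise, $\sum_{i\in I}\mathbb E\,\ell(\mu_i,m(y_i))=|I|B(\pi)\le CbD$. Truncating the noise multiplies this sum by at most $1/\Pr[|Z|\le T]\le1+Ce^{-\Lambda}$. Hence
$$\sum_{i\in S}R(\mu_i,g)\le|I|B(\pi)+\sum_{i\in S\setminus I}V(\mu_i)+o(\Phi),$$
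and Lemma 12 completes the proof. ∎

## E Deferred Proofs for the Neighborhood Size

**Proof of Theorem 5(1).** Let $k=\lceil\ln d\rceil$, $u=(1-\eta/2)r_*$ and $\beta=\eta/10$. Take $k$ disjoint blocks of size $\lfloor(d-1)/k\rfloor$ in $[d-1]$. In each block give one random symbol mean $u$. Give symbol $d$ mean $n-ku>r$, and all other symbols mean zero.

Each such $p$ has an easy neighborhood. Use $a_i=\max\{x_i+Z_i,b\}$ on the support of $p$ and $a_i=r/d$ elsewhere. Every $q\in N_{r,\omega}(p)$ has $nq(S)\le r$. So (2), (3) and Lemma 8 give
$$n\cdot\mathrm{lower}(p,N_{r,\omega})\le Ckb+r(1+\ln d)\le Cr_*\ln d.\tag{12}$$

Now fix a private estimator and a block $\mathcal B$. For $i\in\mathcal B$ let $E_i=\{a_i>ud^{-\beta},\ a(\mathcal B)\le ud^\beta\}$. At most $d^{2\beta}$ of these events occur at once. If $i$ is the chosen symbol and $E_i$ fails, the loss on the block is at least $u(\beta\ln d-1)$.

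Suppose the chosen symbol has count at most $j=(1-\eta/4)\tau$. Deleting its records makes the data independent of its position. By group privacy, $E_i$ then has conditional probability at most
$$e^{(1-\eta/4)\Lambda}\big(d^{2\beta}/|\mathcal B|+\Lambda e^{-\Lambda}\big)=o(1).$$
So some $p$ has $n\cdot\mathrm{risk}\ge c\,ku\ln d\cdot P$, where $P=\Pr[\mathrm{Poi}(u)\le j]$. By (12), the ratio is at least $cP\ln d$.

If $\tau\ge(1-\eta/8)r_*$, then $j\ge u+\eta r_*/8$, and $P\to1$ by Chebyshev's inequality. Otherwise the equation $r_*\ell(\tau/r_*,1)=\ln\ln d$ gives $r_*=O(\ln\ln d)$. Put $j'=\lfloor(1-\eta/2)\tau\rfloor$. Homogeneity of $\ell$ and uniform continuity of $\ell(\cdot,1)$ give $\ell(j',u)=(1-\eta/2+o(1))\ln\ln d$. By Stirling's bound,
$$P\ge\frac{e^{-\ell(j',u)}}{e\sqrt{j'+1}}=(\ln d)^{-1+\eta/2-o(1)}.$$
In both cases the ratio exceeds $(\ln d)^{\eta/3}$ for large $d$. ∎

**Proof of Theorem 5(2).** Let $p^0$ be uniform and fix $\omega'\ge1$. For $p^0$ we have $S=\emptyset$ and $V(n/d)\to1/2$. By Theorem 2, every private estimator has some $p\in N_{r,\omega'}(p^0)$ with $n\cdot\mathrm{risk}\ge(\rho(\omega')-o(1))\,d/2$.

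For this $p$, all $\lambda_i\sim n/d\gg r^2$. So each $q\in N_{r,\omega}(p)$ has $nq_i=\lambda_i+\vartheta_i\sqrt{\lambda_i}$ with $|\vartheta_i|\le\omega$. Let $f$ be the minimax rule for a normal mean in $[-\omega,\omega]$. It is a posterior mean, so it is bounded and continuous. Consider the private estimator
$$a_i=\lambda_i+\sqrt{\lambda_i}\;f\Big(\frac{x_i+Z_i-\lambda_i}{\sqrt{\lambda_i}}\Big).$$
Since $\sigma^2=o(\lambda_i)$, the argument of $f$ is asymptotically $\mathcal N(\vartheta_i,1)$, uniformly over $|\vartheta_i|\le\omega$. By (2) and (3), $n\cdot\mathrm{lower}(p,N_{r,\omega})\le(\rho(\omega)+o(1))\,d/2$. The ratio is therefore at least $\rho(\omega')/\rho(\omega)-o(1)$. Letting $\omega'\to\infty$ completes the proof. ∎
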